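# A sharp average bound for Sonnevend's curvature in nondegenerate linear optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a nondegenerate linear optimization problem with $m$ equations and $n$ variables, and let $k=\min\{m,n-m\}$. Reversing its inequalities in all possible ways produces $\binom nm$ problems that have a central path. We prove that the average total Sonnevend curvature of these paths is $O(k\log n)$, whatever the magnitudes of the data, and that this order is attained for all $1\le m<n$. The same holds for the number of line segments needed to follow the path within a fixed narrow neighborhood. Consequently, for any sign-invariant and almost surely nondegenerate distribution, conditioned on solvability, a predictor-corrector method started on the central path reduces the barrier parameter from $\mu_1$ to $\mu_0$ in $O(k\log n+\log(\mu_1/\mu_0))$ expected iterations. These results are counterparts of the Haimovich–Adler theorem for the simplex method and the Dedieu–Malajovich–Shub theorem for the geometric curvature. The proof rests on an exact identity: a certain energy of the complexified central path depends only on $m$ and $n$.

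## 1 Introduction

We begin by fixing notation. Let $1\le m<n$, let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. Products and quotients of vectors are taken coordinatewise, and $e$ is the vector of ones. Each sign vector $\sigma\in\{-1,1\}^n$ defines a pair of linear optimization (LO) problems

$$\min\{c^Tx:\ Ax=b,\ \sigma x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ \sigma s\ge0\}.\tag{1}$$

This is the standard pair for the data $(A\operatorname{Diag}(\sigma),b,\sigma c)$. We call $\sigma$ *admissible* if both problems are strictly feasible. In that case, for every $\mu>0$, the system

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu e\tag{2}$$

has exactly one solution with $\sigma x>0$. These solutions form the central path of (1). Its total *Sonnevend curvature* [13] is

$$\Lambda_\sigma=\int_0^\infty\frac{\kappa(\mu)}{\mu}\,d\mu,\qquad \kappa(\mu)=\|\mu\dot x\dot s\|^{1/2}.$$

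This integral governs the iteration count of predictor-corrector interior-point methods (IPMs) [11, 17].

Our main result concerns the mean of $\Lambda_\sigma$ over $\sigma$. Suppose that the data are nondegenerate (Definition 2.3), and put $k=\min\{m,n-m\}$. Then exactly $\binom nm$ sign vectors are admissible, and Theorem 3.8 shows that

$$\binom nm^{-1}\sum_{\sigma\ \mathrm{admissible}}\Lambda_\sigma\ \le\ C\,k\log n$$

for an absolute constant $C$. For every $m$ and $n$, we also give nondegenerate data whose mean is at least $\frac14k\log n$. The upper bound covers the whole path, and it involves no condition number, bit length or target accuracy. We deduce the same sharp order for the number of segments needed to follow the path, and an expected iteration bound when a starting point on the path is given.

The question grew out of the paper of Mut and Terlaky [12], who compare three measures of difficulty: the length of edge paths, the geometric curvature of the central path, and Sonnevend's curvature. They show that the Klee–Walkup reduction to $n=2m$, known for the first two, also holds for the third. The first two share another property, which is that they are small on average over sign vectors. Haimovich [9] and Adler [1] proved that a parametric simplex path has $O(k)$ pivots on average. Dedieu, Malajovich and Shub [7] bounded the average geometric curvature by $2\pi m(n-m)/n$ for data in general position; see [8] for refinements. Their motivation was the efficiency of IPMs, but their theorem does not bound a number of iterations. We obtain the corresponding theorem for the curvature that does. The extremal order is larger by exactly a factor $\log n$.

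For an individual problem there is no bound polynomial in $n$, because the examples of Allamigeon et al. [2] require exponentially many segments. Monteiro and Tsuchiya [11] proved that $\Lambda_\sigma=O(n^{3.5}\log(\bar\chi_A+n))$. The condition number $\bar\chi_A$ can be arbitrarily large and is unchanged by sign reversals, so averaging does not help this estimate. Average-case bounds such as the $O(\sqrt n\log n)$ of [4] are specific to Gaussian models. The closest bound that is free of numerical parameters is in [3], where an IPM takes $O(\sqrt n\log n)$ iterations for each pivot on $n$ parametric simplex paths. Even with $O(k)$ pivots on each path, this gives $O(n^{3/2}k\log n)$.

Our argument continues the central path to complex $\mu$ and considers the vector $u=d\log s/d\log\mu$. We compute the integral of $\|\operatorname{Im}u\|^2$ over the resulting Riemann surface exactly (Theorem 3.3). Wherever $\kappa$ is not small, each unit of Sonnevend curvature uses up a fixed amount of this energy. The nearly straight parts of the path are handled by a differential inequality and the integral geometry of [7].

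Section 2 collects the facts about $\kappa$ that we need. Section 3 contains the results and their proofs, and Section 4 discusses their scope.

## 2 Sonnevend's curvature and sign vectors

The link between curvature and complexity is the following theorem of Zhao and Stoer, in the form given in [12, Theorem 2.1].

**Theorem 2.1** ([17]). *The predictor-corrector Algorithm 2.1 of [17] reduces the barrier parameter from $\mu_1$ to $\mu_0$ in at most*

$$C_1\int_{\mu_0}^{\mu_1}\frac{\kappa(\mu)}\mu\,d\mu+C_2\log\frac{\mu_1}{\mu_0}+2$$

*iterations, where $C_1$ and $C_2$ depend only on the neighborhood of the central path that is used.*

From now on we use the parameter $t=\log\mu$, so that $\Lambda_\sigma=\int_{\mathbb R}\kappa\,dt$. A prime denotes $d/dt$. Vectors carry the Euclidean (Hermitian) norm and matrices the operator norm. Along a central path, put $S=\operatorname{Diag}(s)$ and

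$$u=\frac{s'}s,\qquad v=\frac{x'}x=e-u,\qquad w=uv,\qquad U=\operatorname{Diag}(u),\qquad Z=I-2U,$$

$$M=S^{-1}A^T(AS^{-2}A^T)^{-1}AS^{-1},\qquad R=I-2M.$$

Thus $M$ is an orthogonal projection, $R$ is a reflection, and $\kappa^2=\|w\|$. The differential equation for $M$ below goes back to [13, 16].

**Proposition 2.2.** *Along every central path the following hold.*

1. *$u=Me$, $Z=\operatorname{Diag}(Re)$, and $M'=-(I-M)UM-MU(I-M)$.*
2. *$R'=\frac12(RZR-Z)$, $u'=Rw$, and $w'=ZRw$. In particular, $\kappa$ vanishes everywhere or nowhere.*
3. *$\|u'\|=\kappa^2$, $\|Z\|^2\le1+4\kappa^2$, $|\kappa'|\le\frac12\|Z\|\kappa$, and $-\kappa\le u_j\le1+\kappa$ for all $j$.*

*Proof.* Differentiating (2) shows that $u$ lies in the range of $S^{-1}A^T$ and that $v$ is orthogonal to this range. Hence $u=Me$ and $Re=e-2u$. The formula for $M'$ follows from $(S^{-1}A^T)'=-US^{-1}A^T$.

That formula is equivalent to $R'=U-RUR=\frac12(RZR-Z)$. Since $u^2=u-w$ and $(I-M)u=0$, it also gives

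$$u'=M'e=-(I-M)u^2-Mw=Rw.$$

Then $w'=Zu'=ZRw$, which is a linear equation for $w$.

The first three claims of part 3 follow from part 2 and $Z^2=I-4\operatorname{Diag}(w)$. The last follows from $|u_j(1-u_j)|\le\kappa^2$. □

**Definition 2.3.** The data $(A,b,c)$ are *nondegenerate* if two conditions hold for every $m$-subset $B$ of $\{1,\dots,n\}$:

- The submatrix $A_B$ is invertible.
- The vector $x^B+s^B$ has no zero entry. Here $(x^B,s^B)$ is the basic solution, defined by the linear equations in (2) together with $x_j=0$ for $j\notin B$ and $s_j=0$ for $j\in B$.

We write $\bar\Lambda(A,b,c)$ for the mean of $\Lambda_\sigma$ over the admissible $\sigma$.

Nondegeneracy fails only on a set of measure zero. Under this assumption, the coordinate hyperplanes cut simple arrangements in the affine spaces $c+\operatorname{range}A^T$ and $\{x:Ax=b\}$. Their regions are the *dual cells* and the *primal cells*. By [5], there are $\binom{n-1}m$ bounded dual cells and $\binom{n-1}{m-1}$ bounded primal cells.

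The analytic center $s^*$ of a bounded dual cell satisfies $A(s^*)^{-1}=0$. The analytic center $x^*$ of a bounded primal cell satisfies $(x^*)^{-1}\in\operatorname{range}A^T$. Exchanging the two affine spaces preserves nondegeneracy and replaces $m$ by $n-m$.

We put $D=\binom nm$ and note that

$$\frac k2\,D<n\binom{n-2}{m-1}=\frac{m(n-m)}{n-1}\,D\le kD.\tag{3}$$

The last definition is a version of the straight line complexity of [3, 6].

**Definition 2.4.** Let $\sigma$ be admissible and $0<\beta\le\frac12$. The neighborhood $\mathcal N(\beta)$ consists of the feasible pairs of (1) with $\|xs-\bar\mu e\|\le\beta\bar\mu$, where $\bar\mu=x^Ts/n$. Let $L_\sigma(\beta)$ be the least $L$ such that every central point can be joined to an optimal pair by a polygonal path in $\mathcal N(\beta)$ that has at most $L$ segments and along which $\bar\mu$ strictly decreases.

## 3 Main results

Unless stated otherwise, the data in this section are nondegenerate. Sums over $\sigma$ run over the admissible sign vectors.

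Let $\Gamma$ be the set of all complex $(x,s,\mu)$ that satisfy (2) for some $y$. This is the central curve studied in [8]. The facts in the first proposition are essentially known [7, 8, 15]. We prove them in the form needed here, which includes the case $m=n$.

**Proposition 3.1.** *Let $1\le m\le n$. There is a compact Riemann surface $\Sigma$, possibly disconnected, with meromorphic functions $(x,s,\mu)$ that map $\Sigma\setminus\mu^{-1}(\infty)$ onto $\Gamma$, bijectively outside a finite set. The function $\mu$ is nonconstant on each component and has total degree $D$. Moreover:*

1. *The zeros of $\mu$ are simple, and the values of $(x,s)$ there are the $D$ basic solutions.*
2. *Exactly $D$ sign vectors are admissible, namely those for which (1) has an optimal solution. Their central points are all the points over a given $\mu>0$.*
3. *The poles of $\mu$ are simple and correspond to the bounded cells. At the pole of a bounded dual cell, $s$ equals the analytic center of that cell. At the pole of a bounded primal cell, $x$ does.*

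*Proof.* We first show that $\mu:\Gamma\to\mathbb C$ is proper. Suppose that $\mu$ stays bounded along a sequence while $\|x\|\to\infty$. A limit point of $x/\|x\|$ is a nonzero vector in $\ker A$, so it has at least $m+1$ nonzero entries. Along a subsequence, the corresponding $s_j=\mu/x_j$ tend to zero. Then $s$ tends to some $s^B$ with at least $m+1$ zeros, a contradiction. Likewise, if $\|s\|\to\infty$, then at least $n-m+1$ entries of $x$ tend to zero along a subsequence, which is also impossible.

The fibers of $\mu$ are therefore compact affine varieties, and hence finite. Since $\Gamma$ is defined by $n$ equations in an affine space of dimension $n+1$, each of its components is a curve on which $\mu$ is nonconstant. Let $\Sigma$ be the disjoint union of the compact Riemann surfaces of these curves. By properness, $x$ and $s$ are finite wherever $\mu$ is.

The Jacobian of (2) for fixed $\mu$ is the map

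$$\ker A\times\operatorname{range}A^T\to\mathbb C^n,\qquad(\Delta x,\Delta s)\mapsto s\Delta x+x\Delta s.\tag{4}$$

It is invertible at a basic solution, by nondegeneracy. It is also invertible at a real point with $xs>0$, because a real vector in its kernel satisfies $0=\Delta x^T\Delta s=-\sum_j(s_j/x_j)\Delta x_j^2$.

*Part 1.* On $\Gamma$, the vector $x$ has at least $m$ nonzero entries and $s$ has at least $n-m$. So the points with $\mu=0$ are the basic solutions. By the implicit function theorem, $\mu$ is a local coordinate at each of them. Thus the zeros are simple, and the degree is $D$.

*Part 2.* Let $\mu>0$. Since $\operatorname{Im}x\in\ker A$ and $\operatorname{Im}s\in\operatorname{range}A^T$,

$$0=(\operatorname{Im}x)^T\operatorname{Im}s=-\mu\sum_j\frac{(\operatorname{Im}x_j)^2}{|x_j|^2}.$$

Every point over $\mu$ is therefore real, and (4) is invertible there. So there are $D$ distinct points over $\mu$, and each is the unique central point for its sign vector.

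An admissible $\sigma$ gives a solvable problem. Conversely, an optimal pair for (1) is a basic solution with $\sigma=\operatorname{sign}(x^B+s^B)$. The branch through it has $\sigma x>0$ and $\sigma s>0$ for small $\mu>0$, so $\sigma$ is admissible.

*Part 3.* With $\nu=1/\mu$ and $\xi=\nu x$, system (2) becomes

$$A\xi=\nu b,\qquad A^Ty+s=c,\qquad \xi s=e.$$

For each dual analytic center $s^*$, the pair $((s^*)^{-1},s^*)$ solves this system at $\nu=0$, with invertible Jacobian. It therefore gives a simple pole of $\mu$. The primal centers give simple poles in the same way. These $\binom{n-1}m+\binom{n-1}{m-1}=D$ poles are distinct, so there are no others. □

We return to $m<n$. Because $x_js_j=\mu$, the functions $x_j$ and $s_j$ have zeros and poles only over $\mu=0$ and $\mu=\infty$. On a central path, $u$ tends to the indicator vector of a basis as $t\to-\infty$, and to $0$ or $e$ as $t\to\infty$. In particular $u$ is not constant, and Proposition 2.2 gives

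$$\kappa>0\ \text{ on }\mathbb R,\qquad \kappa\to0\ \text{ as }t\to\pm\infty.\tag{5}$$

The next lemma compares the two ends of the paths. Product formulas of this type originate in Varchenko's work on critical values for arrangements [14]. We derive this one from Proposition 3.1.

**Lemma 3.2.** *For each index $j$,*

$$\prod_{B\not\ni j}|s_j^B|=n^{\binom{n-2}{m-1}}\prod_{s^*}|s_j^*|,\qquad \prod_{B\ni j}|x_j^B|=n^{\binom{n-2}{m-1}}\prod_{x^*}|x_j^*|,$$

*where $s^*$ and $x^*$ run over the analytic centers of the bounded dual and primal cells.*

*Proof.* By primal-dual symmetry and relabeling, it suffices to prove the first formula for $j=n$. Write $A=[\hat A\ \ a]$ and $c=(\hat c,c_n)$. The data $(\hat A,a,\hat c)$, in which the last column serves as the right-hand side, are nondegenerate of size $(m,n-1)$. On their Riemann surface, consider

$$g=c_n-a^Ty+\mu=c_n-\hat c^Tx+n\mu.$$

The two expressions agree because the duality gap is $(n-1)\mu$.

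The function $g$ is finite wherever $\mu$ is. At a pole of $\mu$ where $s$ is finite, $g/\mu=1$. At the $\binom{n-2}{m-1}$ poles where $x$ is finite, $g/\mu=n$. So $g$ has exactly $\binom{n-1}m$ zeros, counted with multiplicity.

Let $G(z)$ be the product of the values of $g$ over the fiber $\mu=z$, with multiplicities. Then $G$ is entire. By the behavior at the poles, it is a polynomial of degree $\binom{n-1}m$ with leading coefficient $n^{\binom{n-2}{m-1}}$. Its roots are the values of $\mu$ at the zeros of $g$, and

$$G(0)=\prod_{B\not\ni n}s_n^B.$$

Now let $s^*$ be a dual analytic center for the original data. Put $\mu=-s_n^*$, and put $s_l=s_l^*$ and $x_l=\mu/s_l^*$ for $l<n$. The equation $A(s^*)^{-1}=0$ says that $\hat Ax=a$. We have thus found a point of the smaller curve, and $g=0$ there. The $\binom{n-1}m$ centers give distinct points, so they account for all zeros of $g$. Hence the roots of $G$ are the numbers $-s_n^*$, and Vieta's formula gives the claim. □

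On $\Sigma$, write $\tau=\log\mu=t+\mathrm i\theta$. The vectors $u=d\log s/d\tau$ and $v=e-u$ are meromorphic on $\Sigma$. The area element $dt\,d\theta$ is well defined away from the zeros and poles of $\mu$. The following identity is the key to the upper bound.

**Theorem 3.3.** *For all nondegenerate data,*

$$\mathcal E:=\int_\Sigma\|\operatorname{Im}u\|^2\,dt\,d\theta=\pi\binom{n-2}{m-1}\,n\log n.$$

*Proof.* Consider the function

$$h=\sum_{j=1}^n\log|x_j|\,\log|s_j|,$$

which is smooth where $\mu\ne0,\infty$. The identity $dx^Tds=0$ gives $\sum_ju_jv_j=0$ on all of $\Sigma$. Its real part reads $(\operatorname{Re}u)^T\operatorname{Re}v=(\operatorname{Im}u)^T\operatorname{Im}v$. Also $\operatorname{Im}v=-\operatorname{Im}u$. Since $\log|x_j|$ and $\log|s_j|$ are harmonic,

$$(\partial_t^2+\partial_\theta^2)h=2\operatorname{Re}\sum_ju_j\bar v_j=4(\operatorname{Im}u)^T\operatorname{Im}v=-4\|\operatorname{Im}u\|^2.\tag{6}$$

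We apply Green's formula on the part of $\Sigma$ where $|t|\le T$. The Laplacian times the area element does not depend on the choice of holomorphic coordinate, so the branch points of $\mu$ contribute nothing. For large $T$, the boundary consists of one circle around each zero and each pole of $\mu$. On these circles,

$$\partial_th=\sum_j\big(\operatorname{Re}u_j\,\log|x_j|+\operatorname{Re}v_j\,\log|s_j|\big).$$

Near the zero belonging to $B$, we have $v_j=O(|\mu|)$ for $j\in B$ and $u_j=O(|\mu|)$ for $j\notin B$, while the logarithms are $O(T)$. Therefore, uniformly in $\theta$,

$$\partial_th\to\sum_{j\in B}\log|x_j^B|+\sum_{j\notin B}\log|s_j^B|.$$

In the same way, $\partial_th$ tends to $\sum_j\log|s_j^*|$ at the pole of a dual cell, and to $\sum_j\log|x_j^*|$ at the pole of a primal cell.

By Lemma 3.2, the sum of these limits over the zeros exceeds their sum over the poles by $2n\binom{n-2}{m-1}\log n$. Letting $T\to\infty$ and using (6), we obtain

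$$4\mathcal E=2\pi\cdot2n\binom{n-2}{m-1}\log n.\qquad\square$$

The integrand of $\mathcal E$ vanishes on the real central paths. However, it grows away from them at a rate determined by $\kappa$, and this lets us charge curvature to energy.

**Proposition 3.4.** *We have*

$$\sum_\sigma\int_{\mathbb R}\frac{\kappa^4}{(1+\kappa)^3}\,dt\le6\cdot10^6\,\mathcal E.$$

*Proof.* Fix $\sigma$ and $t$. Write $\kappa=\kappa(t)>0$, $\rho=1+\kappa$ and $\delta=1/(100\rho)$. By Proposition 2.2, $R$ solves an autonomous polynomial differential equation, so it extends holomorphically near $t$. We extend $u=(e-Re)/2$, $v$, $Z$ and $w$ with it. The equations in part 2 of that proposition persist by the identity theorem.

At $t$ we have $\|R\|=1$, $\|Z\|\le2\rho$ and $\|w\|=\kappa^2$. Consider a disc around $t$ of radius at most $\delta$ on which the extension exists and satisfies

$$\|R\|\le2,\qquad\|Z\|\le3\rho,\qquad\|w\|\le2\kappa^2.\tag{7}$$

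On this disc, $\|R'\|\le8\rho$, $\|Z'\|\le2\|Rw\|\le8\rho^2$ and $\|w'\|\le12\rho\kappa^2$. Integrating along radii gives

$$\|R(\tau)-R(t)\|\le0.08,\qquad\|Z(\tau)-Z(t)\|\le0.08\rho,\qquad\|w(\tau)-w(t)\|\le0.12\kappa^2.$$

These estimates are strictly stronger than (7), and a bounded solution extends to a larger disc. Hence they hold on the whole disc $|\tau-t|<\delta$. In particular,

$$\|u'(\tau)-u'(t)\|\le0.08\cdot2\kappa^2+0.12\kappa^2\le\tfrac12\kappa^2.$$

The linear equations $s'=us$ and $x'=vx$ extend $s$ and $x$ to the same disc, and (2) persists. So this extension is the analytic continuation of the path in $\Gamma$.

The vectors $u(t)$ and $u'(t)$ are real, and $\|u'(t)\|=\kappa^2$. It follows that $\|\operatorname{Im}u(t+\mathrm i\theta)\|\ge\frac12|\theta|\kappa^2$ for $|\theta|<\delta$. Thus

$$\int_{-\delta}^{\delta}\|\operatorname{Im}u(t+\mathrm i\theta)\|^2\,d\theta\ge\frac{\delta^3\kappa^4}6=\frac{\kappa^4}{6\cdot10^6(1+\kappa)^3}.\tag{8}$$

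For all but finitely many $t$, every point of the circle $|\mu|=\exp t$ has $D$ distinct preimages in $\Gamma$. For such $t$, the continuations of the $D$ central points along $|\theta|<\pi$ are disjoint arcs. We may therefore sum (8) over $\sigma$ and integrate over $t$ without counting any part of $\Sigma$ twice. □

Proposition 3.4 says little where $\kappa$ is small. In that range, $\kappa$ satisfies a convexity inequality whose error is the speed of the projection $M$.

**Lemma 3.5.** *For each admissible $\sigma$,*

$$\Lambda_\sigma\le8\int_{\mathbb R}\|M'\|\,dt+10^4\int_{\mathbb R}\frac{\kappa^4}{(1+\kappa)^3}\,dt.$$

*Proof.* Differentiate $w'=ZRw$, and use $RZR=Z+2R'$ and $Z^2=I-4\operatorname{Diag}(w)$. This gives

$$w''=w-4w^2-2(u')^2+3ZR'w.$$

Consequently,

$$(\kappa^2)''=\|w\|''\ge\frac{w^Tw''}{\|w\|}\ge\kappa^2\big(1-6\kappa^2-6\|Z\|\|M'\|\big).$$

We also have $(\kappa^2)''=2\kappa\kappa''+2(\kappa')^2$ and $(\kappa')^2\le\frac14(1+4\kappa^2)\kappa^2$. Therefore

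$$\kappa''\ge\kappa\big(\tfrac14-4\kappa^2-3\|Z\|\|M'\|\big).$$

Where $\kappa<\frac16$, we have $\|Z\|\le2$, and so

$$\kappa''\ge\tfrac18\kappa-\|M'\|,\qquad|\kappa'|\le\kappa.$$

Let $F=\kappa'\max\{0,1-216\kappa^3\}$. This function is locally Lipschitz, and it tends to $0$ at both ends by (5). Its derivative vanishes almost everywhere on $\{\kappa\ge\frac16\}$. On $\{\kappa<\frac16\}$,

$$F'=(1-216\kappa^3)\kappa''-648\kappa^2(\kappa')^2\ge\tfrac18\kappa-\|M'\|-675\kappa^4.$$

Integrating over $[-T,T]$ and letting $T\to\infty$ yields

$$\int_{\kappa<1/6}\kappa\,dt\le8\int_{\mathbb R}\|M'\|\,dt+5400\int_{\kappa<1/6}\kappa^4\,dt.$$

To finish, note that $5400(1+\kappa)^3\le10^4$ for $\kappa<\frac16$, and that $\kappa\le343\,\kappa^4/(1+\kappa)^3$ for $\kappa\ge\frac16$. □

To bound the motion of $M$, we apply the method of [7] to the Plücker vector of its range.

**Lemma 3.6.** *We have $\displaystyle\sum_\sigma\int_{\mathbb R}\|M'\|\,dt\le\pi m\binom{n-1}m\le\pi kD$.*

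*Proof.* The numbers $p_B=\det(A_B)\prod_{j\in B}x_j$ are Plücker coordinates of the range of $M$. Let $\hat p=p/\|p\|$. At a given $t$, write $\hat p=q_1\wedge\dots\wedge q_m$ with orthonormal $q_l$. Since $(S^{-1})'=-US^{-1}$,

$$\hat p'=-\sum_{l=1}^mq_1\wedge\dots\wedge(I-M)Uq_l\wedge\dots\wedge q_m.$$

The summands are orthogonal, so $\|\hat p'\|$ is the Frobenius norm of $(I-M)UM$. By Proposition 2.2, this is at least $\|M'\|$.

By Crofton's formula [7, Theorem 4.1], the length of a curve on the unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin. For almost every real normal vector $\eta$, the meromorphic function $\eta^Tp$ is not identically zero on any component of $\Sigma$. Its poles have order at most $m$, and they lie at the $\binom{n-1}m$ points where $x$ is infinite. So it has at most $m\binom{n-1}m$ zeros on all the central paths together. Finally, $m\binom{n-1}m=\frac{m(n-m)}nD\le kD$. □

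We turn to the lower bound, for which we use a cyclic arrangement. For $Q>1$, let

$$\lambda_j=Q^j,\qquad A_{lj}=\lambda_j^{\,l-1},\qquad c_j=\lambda_j^m,\qquad b=(0,\dots,0,-1)^T.\tag{9}$$

The dual slacks are the vectors $s=(q(\lambda_j))_j$, where $q$ is a monic polynomial of degree $m$. As in Stieltjes's electrostatic model, the logarithmic barrier separates when it is written in terms of the roots of $q$. This makes all the central paths explicit.

**Proposition 3.7.** *The data (9) are nondegenerate. Their central paths can be indexed by the $m$-subsets $J\subseteq\{1,\dots,n\}$ so that the following hold.*

1. *The dual cell of path $J$ is bounded if and only if $n\notin J$.*
2. *If $2\le j\le n$, $j-1\in J$ and $j\notin J$, then on path $J$, viewed as a function of $\mu$,*

$$\lim_{Q\to\infty}\frac{s_j(Q^{j-1/2})}{s_j(Q^{j+1/2})}=j.$$

*Proof.* The equation $Ax=b$ says that $\sum_jx_jg(\lambda_j)=-g_{m-1}$ for every polynomial $g$ of degree less than $m$, where $g_{m-1}$ is its coefficient of $\lambda^{m-1}$. Each $A_B$ is a Vandermonde matrix, and

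$$x_j^B=-\prod_{l\in B\setminus\{j\}}(\lambda_j-\lambda_l)^{-1}\quad(j\in B),\qquad s_j^B=\prod_{l\in B}(\lambda_j-\lambda_l)\quad(j\notin B).$$

So the data are nondegenerate.

For $\mu>0$, the equation

$$\sum_{l=1}^n\frac1{r-\lambda_l}=\frac1\mu\tag{10}$$

has one root $r_i(\mu)$ in each interval $(\lambda_i,\lambda_{i+1})$, where $\lambda_{n+1}=\infty$. At $r_i$, no term of the sum exceeds $1/(r_i-\lambda_i)$. Hence

$$0<r_i-\lambda_i\le n\mu.\tag{11}$$

Given $J$, put $q(\lambda)=\prod_{i\in J}(\lambda-r_i)$, $s_j=q(\lambda_j)$ and $x_j=\mu/s_j$. For $\deg g<m$, write $g/q=\sum_{i\in J}\gamma_i/(\lambda-r_i)$, so that $\sum_i\gamma_i=g_{m-1}$. By (10),

$$\sum_jx_jg(\lambda_j)=\sum_{i\in J}\gamma_i\sum_j\frac{\mu}{\lambda_j-r_i}=-g_{m-1}.$$

Thus $(x,s)$ solves (2). Different sets $J$ give different solutions, so these are the $D$ central paths. As $\mu\to\infty$, the vector $s$ stays bounded exactly when $n\notin J$. With Proposition 3.1, this proves part 1.

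For part 2, let $\mu\in[Q^{j-1/2},Q^{j+1/2}]$ and $Q\to\infty$. If $i\le j-2$, then $|\lambda_j-r_i|\sim Q^j$. If $i\ge j+1$, then $|\lambda_j-r_i|\sim Q^i$ by (11). These factors of $s_j$ cancel in the limit of the ratio, and only the factor with $i=j-1$ remains.

Write $r_{j-1}=zQ^j$, with $0<z<1$. At $\mu=Q^{j-1/2}$, inequality (11) gives $z\to0$. At $\mu=Q^{j+1/2}$, equation (10) becomes

$$\sum_{l<j}\frac1{z-Q^{l-j}}-\frac1{1-z}=o(1).\tag{12}$$

The terms of the sum are positive, so neither $0$ nor $1$ is a limit point of $z$. Every limit point therefore solves $(j-1)/z=1/(1-z)$, which gives $1-z\to1/j$. The ratio in part 2 tends to $j$. □

We can now combine the estimates.

**Theorem 3.8.** *There is an absolute constant $C$ such that the following hold for all $1\le m<n$, with $k=\min\{m,n-m\}$.*

1. *All nondegenerate data of size $(m,n)$ satisfy $\bar\Lambda(A,b,c)\le Ck\log n$.*
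2. *For sufficiently large $Q$, the data (9) satisfy $\bar\Lambda(A,b,c)\ge\frac14k\log n$.*

*Proof.* Sum Lemma 3.5 over $\sigma$, and apply Lemma 3.6 and Proposition 3.4. This gives

$$\sum_\sigma\Lambda_\sigma\le8\pi kD+6\cdot10^{10}\,\mathcal E.$$

By Theorem 3.3 and (3), $\mathcal E\le\pi kD\log n$. Part 1 follows.

For part 2, the inequality $\kappa\ge-u_j$ of Proposition 2.2 gives

$$\int_{\mu_0}^{\mu_1}\frac{\kappa(\mu)}\mu\,d\mu\ge\log\frac{s_j(\mu_0)}{s_j(\mu_1)}.$$

For each $j\ge2$, there are $\binom{n-2}{m-1}$ sets $J$ with $j-1\in J$ and $j\notin J$. By Proposition 3.7, each of these paths has curvature at least $\log j-o(1)$ on $[Q^{j-1/2},Q^{j+1/2}]$. These intervals have disjoint interiors, so

$$\sum_\sigma\Lambda_\sigma\ge\binom{n-2}{m-1}\log n!-o(1).$$

Now use $\log n!\ge\frac n2\log n$ and the strict inequality in (3). □

The main theorem of [7] is stated for the polytopes of an arrangement. In that setting our result reads as follows.

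**Corollary 3.9.** *For a simple arrangement of $n>m$ hyperplanes in $\mathbb R^m$ and any linear objective, the mean total Sonnevend curvature over the bounded cells is $O(m\log n)$. For every $n\ge2m$, some simple arrangement and objective have mean at least $\frac14m\log n$.*

*Proof.* For nondegenerate data, divide the bound $\sum_\sigma\Lambda_\sigma\le CkD\log n$ by $\binom{n-1}m=\frac{n-m}nD$, and note that $kn/(n-m)\le2m$. An arbitrary objective $b$ is a limit of objectives that make the data nondegenerate. On a bounded cell, $\kappa(\mu)$ is continuous in $b$, so Fatou's lemma extends the bound to all $b$.

For the lower bound, repeat the preceding count using only the sets with $n\notin J$. For $j=n$ no set is lost. For $j<n$, the fraction kept is $(n-m-1)/(n-2)\ge\frac12$. Since $\binom{n-2}{m-1}\big/\binom{n-1}m=m/(n-1)$, the mean is at least $\frac m{2(n-1)}\log n!-o(1)$. This exceeds $\frac14m\log n$ for large $Q$. □

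To pass from curvature to segments, we need an estimate for chords that has no term in $\log(\mu_1/\mu_0)$.

**Lemma 3.10.** *For $0<\beta\le\frac12$, we have $L_\sigma(\beta)\le1+15\beta^{-1/2}\Lambda_\sigma$.*

*Proof.* Put $\epsilon=\sqrt{\beta/200}\le\frac1{20}$. Let $[t_0,t_1]$ be an interval of length $\ell$ on which $\int\kappa\,dt\le\epsilon$. Let $\mu_0,\mu_1$ be the corresponding barrier parameters, and let $\Delta x,\Delta s$ be the increments of the path. We claim that

$$\|\Delta x\Delta s\|\le200\epsilon^2\mu_1.\tag{13}$$

With $f=\int_{t_0}^{t_1}u\,dt$ and $g=\int_{t_0}^{t_1}v\,dt$, we have

$$\Delta x_j\Delta s_j=\mu_1\big(1-\exp(-f_j)\big)\big(1-\exp(-g_j)\big).$$

Let $\kappa_*$ be the maximum of $\kappa$ on the interval.

Suppose first that $\kappa_*<2\epsilon$. Then $|w_j|<\frac14$, so $u_j$ never equals $\frac12$. If $u_j<\frac12$ throughout, then $g_j>0$ and $|f_j|\le2\int|w_j|\,dt\le4\epsilon^2$. Hence $|\Delta x_j\Delta s_j|\le4\mu_1\int|w_j|\,dt$. The case $u_j>\frac12$ is symmetric. Therefore

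$$\|\Delta x\Delta s\|\le4\mu_1\int_{t_0}^{t_1}\kappa^2\,dt\le8\epsilon^2\mu_1.$$

Suppose next that $\kappa_*\ge2\epsilon$. Proposition 2.2 gives $|(\log(1+2\kappa))'|\le\kappa$. So $1+2\kappa\ge(1-\epsilon)(1+2\kappa_*)$ on the interval, which implies $\kappa\ge\kappa_*/2$. It follows that

$$\ell\kappa_*\le2\epsilon,\qquad\ell\le1,\qquad\ell\|Z\|\le2,\qquad|f_j|,|g_j|\le\tfrac32.$$

Write $f=\ell u(t_0)+r$, where $\|r\|\le\ell^2\kappa_*^2/2\le2\epsilon^2$. Then $fg=\ell^2w(t_0)+\ell Z(t_0)r-r^2$ has norm at most $9\epsilon^2$. Since $|1-\exp(-a)|\le|a|\exp|a|$ and $9\exp(3)<200$, inequality (13) follows.

The point of the chord with weight $a\in[0,1]$ on the endpoint $t_1$ satisfies

$$xs=\bar\mu e-a(1-a)\Delta x\Delta s,\qquad\bar\mu=(1-a)\mu_0+a\mu_1\ge a\mu_1.$$

By (13), the chord lies in $\mathcal N(\beta)$. This set is closed, so the conclusion also holds for $t_0=-\infty$. It remains to divide the path below the starting point into at most $1+\Lambda_\sigma/\epsilon$ pieces, each of curvature at most $\epsilon$. □

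**Theorem 3.11.** *Let $0<\beta\le\frac12$. For nondegenerate data, the mean of $L_\sigma(\beta)$ over the admissible $\sigma$ is $O(\beta^{-1/2}k\log n)$. For the data (9) with $Q$ sufficiently large, it is $\Omega(k\log n)$. Both implied constants are absolute.*

*Proof.* The upper bound follows from Theorem 3.8 and Lemma 3.10. For the lower bound we use two facts about $\mathcal N(\frac12)$.

First, let $(x,s)\in\mathcal N(\frac12)$ have $\bar\mu=\mu>0$. Put $a=s/s(\mu)>0$ and $\eta=xs/\mu$. The orthogonality of $x-x(\mu)$ and $s-s(\mu)$ gives

$$\sum_j\frac{(a_j-1)^2}{a_j}=\sum_j\frac{(a_j-1)(\eta_j-1)}{a_j}.$$

By the Cauchy–Schwarz inequality, $\|(a-e)/\sqrt a\|\le\frac12(\min_ja_j)^{-1/2}$. Applied to the smallest coordinate, this gives $\min_ja_j\ge\frac12$. Applied again, it gives $\max_ja_j\le2$.

Second, consider a segment in $\mathcal N(\frac12)$ from $(x^1,s^1)$ to $(x^0,s^0)$, with gaps $\mu_1\ge\mu_0>0$. Estimating $x_js_j$ at its midpoint gives

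$$\tfrac14x_j^1s_j^0\le\tfrac32\mu_1\le3x_j^1s_j^1.$$

So $|s_j|$ grows by a factor of at most $12$ along the segment.

Now take $J$ and $j$ as in part 2 of Proposition 3.7, and a polygonal path that starts at a central point with $\mu\ge Q^{n+1/2}$. Let $Q$ be large. By the first fact, $|s_j|$ grows along this path by a factor of at least $j/8$ as $\bar\mu$ falls from $Q^{j+1/2}$ to $Q^{j-1/2}$. By the second, the path has at least $\log_{12}(j/96)$ breakpoints strictly between these two values. The mean of $L_\sigma(\beta)$ is therefore at least

$$\frac k{2n}\sum_{j=2}^n\max\{0,\log_{12}(j/96)\},$$

by (3). This is $\Omega(k\log n)$ once $n$ exceeds an absolute constant. For smaller $n$, the bound $L_\sigma(\beta)\ge1$ suffices. □

Finally, we restate the upper bounds for random problems. A distribution of $(A,b,c)$ is *sign-invariant* if it is preserved by every map $(A,b,c)\mapsto(A\operatorname{Diag}(\sigma),b,\sigma c)$.

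**Corollary 3.12.** *Let $(A,b,c)$ have a sign-invariant distribution and be nondegenerate almost surely. Condition on the event that the standard problem, with $\sigma=e$, has an optimal solution. Then:*

1. *The expected total Sonnevend curvature is $O(k\log n)$.*
2. *For fixed $\beta\in(0,\frac12]$, the expectation of $L_e(\beta)$ is $O(k\log n)$.*
3. *With a fixed neighborhood and started at the central point with parameter $\mu_1$, the algorithm of Theorem 2.1 reaches $\mu_0$ in $O(k\log n+\log(\mu_1/\mu_0))$ expected iterations.*

*Proof.* By sign-invariance and Proposition 3.1, the conditioning event has probability $2^{-n}D$. The integral of $\Lambda_e$ over this event is $2^{-n}\,\mathbb E\sum_\sigma\Lambda_\sigma$. So the conditional expectation equals $\mathbb E\,\bar\Lambda(A,b,c)$, and Theorem 3.8 gives part 1. The same argument with Theorem 3.11 gives part 2. Part 3 follows from part 1 and Theorem 2.1. □

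## 4 Conclusions and further remarks

Over nondegenerate data of size $(m,n)$, the largest possible average Sonnevend curvature has order $\min\{m,n-m\}\log n$. For given $n$, this order is greatest at $n=2m$, the case singled out in [12]. The factor $\log n$ is a real difference from the geometric curvature, and its source is visible in the construction of Mut and Terlaky. As $Q\to\infty$, the rescaled equation (10) becomes their limiting equation for the height of a cone, with the objective reversed. They move toward the base of the cone and gain a constant amount of curvature. Our paths move toward the apex, and gain the logarithm of the number of facets.

The term $\log(\mu_1/\mu_0)$ in Corollary 3.12 comes from the algorithm and is absent from the segment count. Dadush, Ma, Natura and Végh [6] show that the trust-region method of [10] is optimal, up to a constant factor, relative to the number of segments needed in a narrow $\ell_2$-neighborhood. Through their result, part 2 of the corollary becomes an iteration bound for that method. None of our proofs depends on [6].

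Nondegeneracy cannot be dropped from Theorem 3.8. Take $m=1$ and $b\ne0$, and describe the interval $0\le y\le1$ with each constraint repeated $n/2$ times. Only two sign vectors are admissible. Repeating the constraints multiplies the curvature by $(n/2)^{1/4}$, as in the duplication step of [12]. The average therefore has order $n^{1/4}$.

Two questions remain. Our constant $C$ is large, since we made no attempt to optimize it, and the exact value in Theorem 3.3 suggests looking for the best one. Also, our iteration bounds assume that a central starting point is given. We do not know whether such a point can be found in $O(k\log n)$ expected iterations in the sign-invariant model.
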